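\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\K}{\mathcal K}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Dist}{\mathcal P}
\newcommand{\None}{\texttt{None}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}

\title{A Short Proof for Query-Driven Lifted Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge and Juba recently gave an algorithm that searches for a space-bounded
resolution proof of a universally quantified clause, learning any missing
premises from partial observations. We give a self-contained, one-page proof of
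its soundness, completeness, sample bound and running time. One random-walk
estimate bounds both the size of the output and the cost of the search.
Completeness follows from the last inference of a shortest proof, so no proof
is ever normalized, restricted or rewritten. The original statement needs two
repairs, and we give a counterexample for each: the time bound requires an
early return in the search, and for space at least three, completeness requires
a condition on which atoms may be cut.
\end{abstract}

\section{Introduction}

A knowledge base may lack some of the premises needed to prove a query, while
the available data support those premises without ever showing a complete
world. \emph{Query-driven learning} \citep{juba2019} combines the two sources.
It searches backward from the query and accepts any subgoal that the data do
not contradict. \citet{ge2026} carry this method over to universally quantified
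clauses on an infinite domain. Their main theorem says that, if false formulas
are exposed often enough, the search is sound, efficient, and complete for
treelike resolution proofs of bounded space.

Their argument has several layers. It works with proofs in a normal form, and
imports two estimates of \citet{eh1989} for the size and the number of such
proofs. It uses a discounting theorem of \citet{michael2010}. For completeness,
it introduces the CNF of all clauses consistent with the sample, modifies the
given proof to remove unwanted atoms and variables, and relies on the standard
analysis of space-bounded search \citep{kullmann1999}, which also supplies the
running time. How much of this does the theorem need?

\paragraph{Our contribution}
We prove the theorem from the definitions, with the same bounds and no imported
results.
\begin{itemize}
\item The returned proof and the recursion tree are trees of the same kind, so
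a single short estimate (Lemma~\ref{lem:walk}) bounds both, without
recurrences. Soundness is then the usual union bound.
\item Completeness takes one minimal-counterexample argument. Choosing a
\emph{shortest} proof whose conclusion \emph{subsumes} the current goal deals
at once with weakening, repeated cuts and extra variables.
\end{itemize}

Our statement differs from the printed one in two places where the latter is
false. The search must stop after a failed second recursive call, or it can
take $N!$ steps on $N$ atoms. Also, for space $s\ge3$, completeness must be
limited to proofs that cut on atoms available to the search. Ge and Juba argue
that this limitation costs nothing. We prove that they are right for $s=2$ and
give a counterexample for every fixed $s\ge3$. These points are settled in
Section~\ref{sec:scope}, which the main proof does not use.

\section{Logical Setting}

We use the function-free first-order language of \citet{ge2026}, with countably
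many variables and with $\mathbb N$ as the set of names.

\paragraph{Syntax.}
An \emph{atom} is a predicate applied to variables or names. It is
\emph{ground} if it has no variables. A \emph{clause} is a finite set of
literals, read as a universally quantified disjunction. A CNF is a finite set
of clauses, and its \emph{size} is the number of its clauses. A \emph{renaming}
$\sigma$ is any map from variables to variables, not necessarily injective, and
$B\sigma$ is the result of applying it to $B$.

\paragraph{Semantics.}
A \emph{model} gives a truth value to each ground atom. It satisfies a clause
if it satisfies every instance obtained by replacing variables with names.

\subsection{Resolution}

A \emph{treelike proof} from a CNF is a tree of clauses whose leaves, the
\emph{axioms}, belong to that CNF, and whose other nodes follow from their
children by one of the sound rules
\[
\frac{B_1\vee\ell\qquad B_2\vee\neg\ell}{B_1\vee B_2}\ \text{(cut)},\qquad
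\frac{B}{B\vee D}\ \text{(weakening)},\qquad
\frac{B}{B\sigma}\ \text{(renaming)}.
\]
Its \emph{space} is its Horton--Strahler number
\citep{esteban2001,ansotegui2008}. An axiom has space $1$, weakening and
renaming leave the space unchanged, and a cut of subproofs of spaces
$s_1\le s_2$ has space $\max(s_1+1,s_2)$. So if a proof of space at most $t$
ends in a cut, then $t\ge2$, both subproofs have space at most $t$, and one has
space at most $t-1$.

The following is our only lemma.

\begin{lemma}\label{lem:walk}
Let $1\le r\le N$ and $d\ge1$. Consider a rooted tree of depth at most $N$ in
which each node has at most $d$ marked children and at most one unmarked child.
If every path from the root enters at most $r$ marked children, then the tree
has at most $(edN/r)^r$ leaves.
\end{lemma}

\begin{proof}
Put $\lambda=r/N\le1$. Walk down from the root, moving to the unmarked child
with probability $1/(1+\lambda)$, moving to each marked child with probability
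$\lambda/(d(1+\lambda))$, and stopping with whatever probability remains. Each
leaf is reached with probability at least
$(\lambda/d)^r(1+\lambda)^{-N}\ge(\lambda/d)^re^{-r}=(edN/r)^{-r}$, and these
events are disjoint.
\end{proof}

\section{PAC-semantics}

Learned premises can only be expected to hold in most worlds. We fix a
distribution $\Dist$ on models and use the semantics of \citet{valiant2000}.

\begin{definition}[Validity]
A sentence is \emph{$(1-\varepsilon)$-valid} if $M\sim\Dist$ satisfies it with
probability at least $1-\varepsilon$. It is \emph{perfectly valid} if this
probability is $1$.
\end{definition}

Any logical consequence of a $(1-\varepsilon)$-valid sentence is again
$(1-\varepsilon)$-valid.

\section{Observability and Learnability}

An \emph{example} $\rho$ is produced by drawing $M\sim\Dist$ and applying a
random \emph{masking process} $\Theta$, which reveals the values in $M$ of
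finitely many ground atoms. The choice of atoms may depend on $M$. We say that
$\rho$ \emph{refutes} a clause if it shows every literal of some ground
instance to be false, and that it refutes a CNF if it refutes one of its
clauses. A refuted formula is false in $M$. The following condition
\citep{michael2010,ge2026} is a partial converse.

\begin{definition}[Bounded Concealment]
The process $\Theta$ is \emph{$(1-\eta)$-concealing} for a class of CNFs if
every $F$ in the class satisfies
\begin{equation}\label{eq:conceal}
\Pr[\rho\text{ refutes }F]\ \ge\ \eta\,\Pr[M\not\models F].
\end{equation}
\end{definition}

This is the usual requirement
$\Pr[\rho\text{ refutes }F\mid M\not\models F]\ge\eta$ with the denominator
cleared.

\section{Query-Driven Algorithm}

Fix a CNF $\K$, the knowledge base, and a query clause $\varphi$ with variables
$X=\{x_1,\dots,x_k\}$. A ground query is given one dummy variable, so that
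$k\ge1$.

\begin{definition}[Subsumption and Pivots]
A clause $B$ \emph{subsumes} a set of literals $C$ if $B\sigma\subseteq C$ for
some renaming $\sigma$ that sends every variable into $X$. The \emph{pivot
atoms} are the images of the atoms of $\K$ under such renamings, including the
ground atoms of $\K$. A literal is \emph{free} for $C$ if its atom is a pivot
that does not occur in $C$.
\end{definition}

\begin{definition}[Admissible Proof]
A proof is \emph{admissible} if each atom on which it cuts becomes a pivot atom
or an atom of $\varphi$ under every renaming into $X$.
\end{definition}

In particular, every proof that cuts only on renamed atoms of $\K$ is
admissible. Such a proof may use any number of variables, weaken and rename
anywhere, and cut on one atom many times.

\begin{algorithm}[t]
\caption{$\Search(C,t)$, after \textsc{LiftedLearn+Search} of Ge and Juba}
\label{alg:search}
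\DontPrintSemicolon
\KwIn{Clause $C$ and space bound $t\ge1$; $\K$ and the examples are global}
\KwOut{A proof of $C$, or \None}
\lIf{no example refutes $C$}{\Return $C$ as a \emph{learned} premise}
\lIf{a clause of $\K$ subsumes $C$}{\Return its renaming and weakening to $C$}
\If{$t>1$}{
  \ForEach{literal $\ell$ that is free for $C$}{
    $\Pi^+\leftarrow\Search(C\vee\ell,\,t-1)$\tcp*{trial}
    \If{$\Pi^+\ne\None$}{
      $\Pi^-\leftarrow\Search(C\vee\neg\ell,\,t)$\tcp*{continuation}
      \lIf{$\Pi^-\ne\None$}{\Return the cut of $\Pi^+$ and $\Pi^-$ on $\ell$}
      \Return \None\tcp*{early return}
    }
  }
}
\Return \None\;
\end{algorithm}

Algorithm~\ref{alg:search} is that of Ge and Juba with the early return added.
We use this line only for the running time, so our proofs of soundness and
completeness also apply to their listing as printed.\footnote{Their listing
also withholds from a recursive call the examples known to satisfy the added
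literal. Such examples cannot refute a clause containing that literal, so no
test is affected.} Their time bound has no term for the length of $\K$ or of an
example. It amounts to charging $O(|\varphi|)$ for testing a clause against one
example or against $\K$, and we measure time in the same way. Since we count
the tests explicitly, any other cost can be substituted.

\begin{theorem}[after \citealp{ge2026}]\label{thm:main}
Suppose there are at most $N$ pivot atoms, where $N\ge s\ge2$, and put
$L=(eN/(s-1))^{s-1}$. Let $\varepsilon,\delta,\eta\in(0,1]$, and let $\Theta$
be $(1-\eta)$-concealing for the CNFs of size at most $L$ built from pivot
atoms and atoms of $\varphi$. Fix $s$, and run $\Search(\varphi,s)$ on
\[
m=\left\lceil\frac{2L\ln(2N+2)+\ln(1/\delta)}{\eta\varepsilon}\right\rceil
=O\!\left(\frac{N^{s-1}\log N+\log(1/\delta)}{\eta\varepsilon}\right)
\]
independent examples. Then the running time is $O(N^{2(s-1)}|\varphi|\,m)$,
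and:
\begin{itemize}
\item \textbf{(soundness)} If $[\K\Rightarrow\varphi]$ is not
$(1-\varepsilon)$-valid, the output is \None{} with probability at least
$1-\delta$.
\item \textbf{(completeness)} Suppose $\varphi$ has an admissible treelike
proof of space at most $s$ from $\K\wedge\Hyp$, for some perfectly valid CNF
$\Hyp$. Then with probability at least $1-\delta$, the output is a proof of
$\varphi$ from $\K\wedge\Hyp_0$, where $\Hyp_0$ is a $(1-\varepsilon)$-valid
CNF of size at most $L=O(N^{s-1})$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $r=s-1$, and mark the trials in the tree of recursive calls. Each recursive
call adds a new pivot atom to $C$, and each trial lowers $t$. So the tree has
depth at most $N$, and every path enters at most $r$ marked children.

\medskip\noindent\textbf{(1) Soundness.}
The calls that make up a returned proof form a binary tree in which each
internal node has one marked and one unmarked child. By Lemma~\ref{lem:walk}
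with $d=1$, it has at most $L$ leaves, hence fewer than $2L$ nodes. Let
$\Hyp_0$ be the set of its learned leaves, so that $|\Hyp_0|\le L$. List the
nodes in preorder, writing the literal $\ell$ for a cut and ``learned'' or
``subsumed'' for a leaf, and pad to length $\lfloor 2L\rfloor$. Since the root
clause is $\varphi$, this word determines the clause at every node. Thus, over
all samples, there are at most $(2N+2)^{2L}$ candidates for $\Hyp_0$.

By \eqref{eq:conceal}, a candidate that is not $(1-\varepsilon)$-valid is
refuted by each example with probability at least $\eta\varepsilon$. The
probability that some such candidate survives all $m$ examples is therefore at
most
\[
(2N+2)^{2L}e^{-\eta\varepsilon m}\le\delta .
\]
The algorithm learns only unrefuted clauses. So with probability at least
$1-\delta$,
\begin{equation}\label{eq:good}
\text{if a proof is returned, then its $\Hyp_0$ is $(1-\varepsilon)$-valid.}
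\end{equation}
A returned proof shows that $\Hyp_0$ entails $[\K\Rightarrow\varphi]$, and
soundness follows.

\medskip\noindent\textbf{(2) Completeness.}
By \eqref{eq:good}, it suffices to show that a proof is returned almost surely.
The search can visit only finitely many clauses, and almost surely no perfectly
valid one among them is refuted. Fix a sample with this property.

Say that $(C,t)$ is \emph{provable} if some admissible proof from
$\K\wedge\Hyp$, of space at most $t$, ends in a clause that subsumes $C$. The
pair $(\varphi,s)$ is provable, and we claim that no provable call returns
\None. Otherwise, let $(C,t)$ be the first to do so. Take a proof with the
fewest nodes witnessing that it is provable, with conclusion $B$ and
$B\sigma\subseteq C$.

The clause $B$ is not an axiom. If $B\in\K$, then $C$ passes the second test.
If $B\in\Hyp$, then $C$ is perfectly valid and passes the first. So there is a
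last inference, and by minimality \emph{none of its premises subsumes $C$}.
This rules out weakening and renaming. The inference is therefore a cut of
$B_1\vee\ell$ and $B_2\vee\neg\ell$, named so that the first premise is proved
in space at most $t-1$. In particular, $t>1$. Writing $p=\ell\sigma$, we have
\[
(B_1\vee\ell)\sigma\subseteq C\vee p,\qquad
(B_2\vee\neg\ell)\sigma\subseteq C\vee\neg p .
\]
Since neither premise subsumes $C$, neither $p$ nor $\neg p$ lies in $C$. As
$\varphi\subseteq C$, admissibility shows that $p$ is free for $C$.

The first premise makes $(C\vee p,t-1)$ provable. Subcalls finish before their
parent, so every provable subcall of $(C,t)$ succeeds. The loop therefore meets
a successful trial, at $p$ or earlier. Let $q$ be the literal of the first one.
The continuation $(C\vee\neg q,t)$ is provable, because $B$ still subsumes its
clause, so it succeeds too. Then $(C,t)$ returns a proof, a contradiction.

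\medskip\noindent\textbf{(3) Running time.}
A call makes at most $2N$ trials and, because of the early return, at most one
continuation. By Lemma~\ref{lem:walk} with $d=2N$, the tree of calls has at
most $(2eN^2/r)^r$ leaves. Free literals come in complementary pairs, so a
first trial is always followed by a continuation or by another trial. Each
internal node thus has at least two children, and there are fewer than
$2(2eN^2/r)^r=O(N^{2(s-1)})$ calls. Each makes at most $m+1$ tests.
\end{proof}

\subsection{Scope of the Theorem}\label{sec:scope}

We now compare Theorem~\ref{thm:main} with the printed statement. The range
$N\ge s$ is that of the counting lemma used by Ge and Juba. They assume
concealment for all CNFs of size up to $2L$, which implies our assumption.
Three points remain.

\paragraph{Counting atoms.}
Our $N$ counts the atoms on which the search can branch, as their analysis
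requires. Their statement refers instead to the number $N_0$ of atoms appearing
in $\K$. For a query with one variable we can take $N=N_0$. In general we can
take $N=k^aN_0$, where $a$ is the largest arity.

The theorem then also holds in terms of $N_0\ge s$, with constants depending on
$k$, $a$ and $s$. Put $L_0=(eN_0/(s-1))^{s-1}$ and $c=k^{a(s-1)}$, so that
$L=cL_0$. A CNF $F$ of size at most $L$ splits into $c$ CNFs of size at most
$\lceil L_0\rceil\le2L_0$. One of them is false with probability at least
$\Pr[M\not\models F]/c$, and refuting it refutes $F$. So concealment with
parameter $\eta$ at size $2L_0$ gives \eqref{eq:conceal} with parameter
$\eta/c$ at size $L$, and Theorem~\ref{thm:main} applies.

\paragraph{The early return.}
Without this line the time bound is false. Let $\K$ consist of ground unit
clauses $p_1,\dots,p_N$, let the query be another ground atom $b$, and take
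$s=2$. Suppose every example shows $b$ false and all $p_i$ true. A clause made
of $b$ and some of the $\neg p_i$ fails both tests. From such a clause, every
trial on a free $p_j$ succeeds and every continuation fails. The search
therefore runs through all $N!$ orderings of the atoms.

\paragraph{Cuts on other atoms.}
The printed statement does not ask for an admissible proof. The next
proposition determines the values of $s$ for which it can be left that way.

\begin{proposition}\label{prop:outside}
The word ``admissible'' can be deleted from Theorem~\ref{thm:main} if $\K$ is
perfectly valid or if $s=2$. For every fixed $s\ge3$, deleting it makes the
theorem false, with or without the early return.
\end{proposition}

\begin{proof}
If $\K$ is perfectly valid, then so is $\varphi$, which almost surely passes
the first test.

Let $s=2$. Let $C^+$ consist of $C$ and all non-pivot literals $q$, with
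variables in $X$, for which $C\vee\neg q$ is perfectly valid. This set grows
with $C$. For any clause $D$ of non-pivot literals, two facts hold.
\begin{enumerate}
\item[(i)] A clause of $\K$ that subsumes $C^+\cup D$ subsumes $C$, since all
its renamed atoms are pivots.
\item[(ii)] If a clause of $\Hyp$ subsumes $C^+\cup D$, then $C\vee D$ is
perfectly valid, since each $q\in C^+\setminus C$ in the renamed clause can be
cut away using $C\vee\neg q$.
\end{enumerate}
Repeat part (2), now calling $(C,t)$ provable if any proof from $\K\wedge\Hyp$
of space at most $t$ ends in a clause that subsumes $C^+$. Facts (i) and (ii)
with $D$ empty handle axioms, and minimality gives $p,\neg p\notin C^+$. The
only new case is that the atom of $p$ is not a pivot. The first premise has
space $1$, so it comes from a single axiom by weakening and renaming, and that
axiom subsumes $C^+\cup\{p\}$. Since the call failed, (i) shows that the axiom
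is not in $\K$. By (ii), $C\vee p$ is perfectly valid. Hence $\neg p\in C^+$, a
contradiction.

Now fix $s\ge3$. Take a language of nullary predicates $b$, $p_1,\dots,p_N$,
and $q_v$ for $v\in\{0,1\}^N$. Reveal all of them, so that $\eta=1$ for every
formula. Under $\Dist$, the atom $b$ is false, $(p_1,\dots,p_N)$ is uniform,
and $q_v$ is true exactly when $(p_1,\dots,p_N)=v$. Write $p_i^v$ for the
literal on $p_i$ that is true at $v$, and set
\[
\varphi=b,\qquad
\K=\Bigl\{\,b\vee\bigvee_i\neg p_i^v\,\Bigr\}_{v},\qquad
\Hyp=\Bigl\{\,\bigvee_v q_v\Bigr\}\cup\bigl\{\neg q_v\vee p_i^v\bigr\}_{v,i}.
\]
Then $\Hyp$ is perfectly valid. Each $b\vee\neg q_v$ follows from a clause of
$\K$ by $N$ successive cuts with axioms of $\Hyp$, in space $2$. Cutting these
clauses one after another against $\bigvee_v q_v$ proves $b$ in space at most
$3$.

The search, however, can branch only on $p_1,\dots,p_N$, so any proof it
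returns has at most $L$ leaves. Each example refutes the root, hence one child
of it, and so on down to a leaf. That leaf is not learned, so it contains a
clause of $\K$, and this determines the example's value of $(p_1,\dots,p_N)$.
Success therefore requires the sample to contain at most $L$ distinct values.
But for large $N$, any sample size of order $N^{s-1}\log N$ exceeds $L$, and
the first $\lfloor L\rfloor+1$ examples are distinct except with probability at
most $(L+1)^22^{-N}$. So the output is \None{} with probability tending to $1$.
\end{proof}

The proof of Theorem~\ref{thm:main} is unchanged if further atoms over $X$ are
declared to be pivots and counted in $N$. With finitely many predicates, and
finitely many names allowed in clauses, we may declare all atoms over $X$ to be
pivots. Every proof is then admissible.

\section{Related Work}

The theorem and the algorithm are due to \citet{ge2026}. They belong to the
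line of work on learning to reason begun by \citet{khardon1997}, which includes
the implicit methods of \citet{juba2012} and \citet{belle2019}. The nearest
earlier result is that of \citet{juba2019}, who treats the ground case through
a general theorem about backward searches that are oblivious to their knowledge
base. Our direct argument needs no such framework.

\paragraph{Bounded rank and bounded space.}
The recursion with one reduced and one full budget, including the early return,
goes back to \citet{eh1989} for decision trees. \citet{kullmann1999} developed
it for resolution, also relative to an oracle at the leaves. The principle that
committing to a successful trial does no harm is theirs. It is usually
justified by closure under restrictions; see also
\citet[Proposition~15]{juba2012}. Part (2) uses the same principle, but builds
subsumption into the induction hypothesis. The given proof can then be reused
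unchanged, and the first-order case needs no separate step.

\paragraph{Counting and generalization.}
Part (1) is the Occam's razor argument of \citet{blumer1987} with the standard
preorder encoding of a tree. The same union bound underlies the analyses of
\citet{juba2019} and \citet{ge2026}, and the factor $\eta$ is the discount of
\citet{michael2010}. For $d=1$, the bound of Lemma~\ref{lem:walk} is that of
\citet{eh1989}. Our proof of it is a weighted form of Kraft's inequality.
Similar weightings of proof trees appear in the asymmetric Prover--Delayer game
of \citet{beyersdorff2013}.

\section{Conclusion and Future Work}

The guarantees for query-driven lifted reasoning follow from one estimate on
trees, a union bound, and an inspection of one inference. Two questions remain.
The factor $\log N$ in the sample bound comes only from naming a literal at
each cut. Can it be removed, as the VC dimension of bounded-rank decision trees
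\citep{simon1990} suggests? Also, Proposition~\ref{prop:outside} shows that
atoms outside the knowledge base can be essential to a proof of small space. It
would be useful to select such atoms from the data without branching on all of
them.

\begin{thebibliography}{99}

\bibitem[Ans\'otegui et~al.(2008)]{ansotegui2008}
C.~Ans\'otegui, M.~L. Bonet, J.~Levy, and F.~Many\`a.
Measuring the hardness of SAT instances. In \emph{AAAI}, 2008.

\bibitem[Belle and Juba(2019)]{belle2019}
V.~Belle and B.~Juba.
Implicitly learning to reason in first-order logic. In \emph{NeurIPS}, 2019.

\bibitem[Beyersdorff et~al.(2013)]{beyersdorff2013}
O.~Beyersdorff, N.~Galesi, and M.~Lauria.
A characterization of tree-like resolution size.
\emph{Information Processing Letters}, 113(18):666--671, 2013.

\bibitem[Blumer et~al.(1987)]{blumer1987}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

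\bibitem[Ehrenfeucht and Haussler(1989)]{eh1989}
A.~Ehrenfeucht and D.~Haussler.
Learning decision trees from random examples.
\emph{Information and Computation}, 82(3):231--246, 1989.

\bibitem[Esteban and Tor\'an(2001)]{esteban2001}
J.~L. Esteban and J.~Tor\'an.
Space bounds for resolution.
\emph{Information and Computation}, 171(1):84--97, 2001.

\bibitem[Ge and Juba(2026)]{ge2026}
L.~Ge and B.~Juba.
Query-driven learning for lifted reasoning. arXiv:2610.34747, 2026.

\bibitem[Juba(2012)]{juba2012}
B.~Juba.
Learning implicitly in reasoning in PAC-Semantics. arXiv:1209.0056, 2012.

\bibitem[Juba(2019)]{juba2019}
B.~Juba.
Query-driven PAC-learning for reasoning. arXiv:1906.10118, 2019.

\bibitem[Khardon and Roth(1997)]{khardon1997}
R.~Khardon and D.~Roth.
Learning to reason. \emph{Journal of the ACM}, 44(5):697--725, 1997.

\bibitem[Kullmann(1999)]{kullmann1999}
O.~Kullmann.
Investigating a general hierarchy of polynomially decidable classes of CNF's
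based on short tree-like resolution proofs. ECCC Report TR99-041, 1999.

\bibitem[Michael(2010)]{michael2010}
L.~Michael.
Partial observability and learnability.
\emph{Artificial Intelligence}, 174(11):639--669, 2010.

\bibitem[Simon(1990)]{simon1990}
H.~U. Simon.
On the number of examples and stages needed for learning decision trees.
In \emph{COLT}, 1990.

\bibitem[Valiant(2000)]{valiant2000}
L.~G. Valiant.
Robust logics. \emph{Artificial Intelligence}, 117(2):231--253, 2000.

\end{thebibliography}

\end{document}
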